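# Estimation of a support curve via order statistics in the presence of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The upper boundary of the support of a density is to be estimated at a point from $n$ observations, at most $k$ of which have been replaced arbitrarily. The bound $k$ is known. The boundary has known Hölder smoothness, and near it the density behaves like a power $\alpha(x)>-1$ of the distance, up to a polynomial remainder of known order. We construct an endpoint estimator that, with suitable smoothing parameters, is asymptotically normal when $k$ is negligible against the square root of the number of observations used. We determine the minimax rate for every $\alpha$ and every $k$ up to a small fraction of $n$. For $-1<\alpha\le1$ we also find the exact asymptotic minimax constant, when $k$ tends to infinity below an explicit threshold and the exponent and leading coefficient at the point are given. For $k\le n^{1-\varepsilon}$, a two-stage procedure attains the rate without knowing these two parameters.

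*AMS subject classification.* Primary 62G05; secondary 62G32, 62G35.

*Key words.* Asymptotic distribution, Contamination, Endpoint estimation, Exact constant, Frontier function, Minimax rate, Order statistics.

## 1 Introduction

The edge of a point cloud represents the best attainable output in productivity analysis, and the outline of an object in image analysis. In both fields some records are wrong, and a single misplaced point can ruin an estimator that envelops the data. We ask how accurately the edge can be recovered in spite of such points.

Much is known for uncorrupted data. Härdle, Park and Tsybakov (1995) studied optimal rates for densities that vanish at the boundary. Hall, Nussbaum and Stern (1997) treated fast decay with an unknown, varying exponent, and proved optimality in a range of cases. Gijbels and Peng (2000) allowed every exponent and proved asymptotic normality of an estimator modelled on Pickands (1975) and Dekkers and de Haan (1989). Other Gaussian limits are due to Daouia, Florens and Simar (2010) and Girard, Guillou and Stupfler (2013). Hall and Van Keilegom (2009) found the limit law of a local linear envelope, which is rate optimal for sharp boundaries. Jirak, Meister and Reiß (2014) obtained adaptive rates for arbitrary smoothness.

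Robust partial frontiers were developed by Cazals, Florens and Simar (2002), Aragon, Daouia and Thomas-Agnan (2005) and Daouia, Florens and Simar (2018). Optimally robust estimation in a parametric extreme-value model is studied by Ruckdeschel and Horbenko (2013). To our knowledge, this literature does not give the minimax error for a support curve as a function of the number of outliers.

Our model is that of Gijbels and Peng, with a covariate in $\mathbb R^d$. The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. with a density $f$ that vanishes above a curve $g$ of smoothness $s$, and

$$f(x,g(x)-u)=a(x)\,u^{\alpha(x)}\{1+O(u^{\beta(x)})\},\qquad u\downarrow0. \tag{1.1}$$

We call these pairs *clean*. We observe pairs $(X_i^*,Y_i^*)$ that differ from them for at most $k$ indices. The replacements may depend on $f$, on the whole clean sample and on additional randomness.

We improve Theorem 3.2 of Gijbels and Peng in three ways. For comparison, take their case $d=1$, $s=2$, with $\beta(x_0)=1$, and write $\alpha=\alpha(x_0)$. For $\alpha\ge0$ their theorem gives a normal limit at rates just slower than $n^{-2/(4+\alpha)}$, without outliers.

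1. A new endpoint estimator has a normal limit under weaker restrictions on the smoothing parameters, and with outliers present. For $0\le\alpha<1$ and $1\le k=o(n^{1/(4+\alpha)})$ its rate can be taken arbitrarily close to $(k^{1-\alpha}/n)^{2/(3+2\alpha)}$.

2. We find the minimax rate for all $\alpha>-1$ and $k\le cn$. In particular, for $\alpha\ge0$ the rate $n^{-2/(4+\alpha)}$ is attainable with $n^{1/(4+\alpha)}$ outliers, and with no larger order of them.

3. For $-1<\alpha\le1$, with $\alpha$ and $a(x_0)$ given, we find the minimax error up to a factor $1+o(1)$. This needs $k\to\infty$, with $k=o(n)$ if $\alpha\le0$ and $k=o(n^{1/(4+\alpha)})$ otherwise.

The theorems cover general $d$, $s$ and $\beta$. The rates at $k=0$ are included for completeness; our contribution is the dependence on $k$ and the constants.

Several ideas are borrowed. Clipped likelihood ratios and our risk criterion come from Huber (1965, 1968), and one-step constructions in shrinking neighbourhoods are treated by Rieder (1994). Obtaining a kernel from an extremal function is the optimal recovery method; see Donoho (1994). Jirak, Meister and Reiß (2014) control a polynomial fit through extremes on finitely many cells. Our combination of counts at several levels is a generalized jackknife (Schucany, Gray and Owen, 1971).

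Section 2 gives the assumptions and the estimators, and Section 3 the three results. Section 4 chooses the smoothing parameters when $\alpha$ is unknown.

## 2 Definition of the estimators

Take $x_0=0$. Written without an argument, $a>0$, $\alpha>-1$ and $\beta>0$ denote values at $0$. Put

$$\gamma(x)=1+\alpha(x),\qquad\gamma=1+\alpha,\qquad\theta=d/s,\qquad\bar k=k+1 .$$

Let $\ell$ be the largest integer less than $s>0$, and let

$$[g]_s=\max_{|j|=\ell}\ \sup_{x\ne x'}\frac{|\partial^jg(x)-\partial^jg(x')|}{|x-x'|^{s-\ell}} .$$

Fix $A,L,\eta>0$, and $r_0>0$ with $a(2r_0)^{d+\gamma}<\gamma$. The class $\mathcal F$ consists of the densities that satisfy the following for $x\in[-r_0,r_0]^d$.

**Condition A.**

A1. $f(x,y)=0$ for $y>g(x)$, and (1.1) holds for $0<u\le r_0$ with the $O$-term bounded in absolute value by $Au^{\beta(x)}$.

A2. $[g]_s\le L$.

A3. $|a(x)-a|+|\alpha(x)-\alpha|+|\beta(x)-\beta|\le A|x|^\eta$.

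**Remark 1.** The assumptions of Gijbels and Peng give Condition A with $d=1$, $s=2$ and $\eta=1$. Their factor $a(x,y)$ is Lipschitz in $y$, which contributes a remainder of order $u$. Their $\beta(x)$ must therefore be replaced by $\min\{\beta(x),1\}$ unless that factor is free of $y$.

Fix a cube $I=[-R,R]^d$, and let $\|\cdot\|$ be the supremum norm on $I$. All polynomials have degree at most $\ell$. By equivalence of norms, $I$ can be divided into finitely many congruent *cells* on each of which every polynomial $Q$ oscillates by at most $\|Q\|/2$.

For a bandwidth $h$ put $\xi_i^*=X_i^*/h$. Let $Z(I',P)$ be the $(k+1)$th largest of the residuals $Y_i^*-P(\xi_i^*)$ with $\xi_i^*$ in the cell $I'$. The *order-statistic estimator* is $\tilde P(0)$, where

$$\tilde P\in\arg\min_P\ \max_{I'}|Z(I',P)| . \tag{2.1}$$

For $k=\ell=0$ and a single cell, it is the largest observation in the strip.

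The second estimator reaches further into the sample. A *weight* is a function

$$\varphi(\xi,u)=\mathbf 1\{\xi\in I\}\int w(\xi,r)\mathbf 1\{u<r\}\,\pi(dr),$$

where $w$ is bounded and measurable and $\pi$ is a finite measure with compact support in $(0,\infty)$. We omit the factor $\mathbf 1\{\xi\in I\}$ from now on. Fix $B>1$ and an integer $J\ge\max(2,s/\eta)$. For a second smoothing parameter $t>0$ define

$$S_l(\varphi,P)=\sum_{i=1}^n\varphi\Big(\xi_i^*,\frac{P(\xi_i^*)-Y_i^*}{B^lt}\Big),\qquad N_l(P)=S_l(\mathbf 1\{u<1\},P),$$

$$\hat\rho(P)=\frac{N_1(P)}{N_0(P)},\qquad U(\varphi,P)=\sum_{l=0}^J\binom Jl\{-\hat\rho(P)\}^{-l}S_l(\varphi,P).$$

When $P$ is the boundary, the $S_l$ are close to a geometric sequence, which $U$ annihilates. Let $\hat P$ minimize $\max_{|j|\le\ell}|U(\xi^j\mathbf 1\{u<1\},P)|$ subject to $\|P-\tilde P\|\le c_0t$, where $c_0$ is a sufficiently small constant. The *endpoint estimator* is

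$$\hat g=\hat P(0)+\frac{t\,U(\varphi,\hat P)}{\hat m},\qquad\hat m=\frac{\hat\gamma N_0(\hat P)}{(2R)^d},\qquad\hat\gamma=\frac{\log\hat\rho(\hat P)}{\log B}. \tag{2.2}$$

An estimator is set to $0$ when its definition fails.

The *kernel* of a weight is $K(\xi)=(1-1/B)^J\int w(\xi,r)r^\alpha\pi(dr)$. For the weight in (2.2) we require

$$\int_IK(\xi)\,\xi^j\,d\xi=\mathbf 1\{j=0\},\qquad|j|\le\ell . \tag{2.3}$$

**Remark 2.** Any bounded $K$ satisfying (2.3) is the kernel of the *basic weight* $(1-1/B)^{-J}K(\xi)\mathbf 1\{u<1\}$, which does not involve $\alpha$.

## 3 Main results

The positive constants $c,C$ may depend on the constants in Condition A and on other quantities held fixed. They do not depend on $n$, $k$, $f$ or the replacements.

### 3.1 Asymptotic distribution of the endpoint estimator

Let $\nu$ be the measure $u^\alpha\,d\xi\,du$ on $I\times(0,\infty)$, and put

$$m=anh^dt^\gamma,\qquad\zeta=h^\eta\log(1/t),\qquad\Psi(\xi,u)=\sum_{l=0}^J\binom Jl(-B^{-\gamma})^l\varphi(\xi,u/B^l).$$

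**Theorem 3.1.** *Assume Condition A and (2.3). Suppose that $m\to\infty$, $\zeta\to0$ and*

$$k/\sqrt m\to0,\qquad\sqrt m\,h^s/t\to0,\qquad\sqrt m\,t^\beta\to0 . \tag{3.1}$$

*Then, uniformly over $\mathcal F$ and over the replacements,*

$$\frac{\sqrt m}{t}\{\hat g-g(0)\}\xrightarrow{\rm D}{\rm N}(0;\sigma^2),\qquad\sigma^2=\int\Psi^2d\nu,$$

*and $\hat\gamma\to\gamma$, $\hat m/m\to1$ in probability. For the basic weight,*

$$\sigma^2=\frac{\int K^2}{\gamma(1-1/B)^{2J}}\sum_{l,l'=0}^J(-1)^{l+l'}\binom Jl\binom J{l'}B^{-\gamma\max(l,l')},$$

*so the limit can be studentized with $\hat m$ and $\hat\gamma$.*

**Remark 3.** Up to a constant factor, $m$ is the intermediate sequence of Gijbels and Peng. With $\beta$ as in Remark 1, their conditions (3.2) and (3.3) read $h/t\to0$, $\sqrt m\,h\to0$ and $\sqrt m\,t^\beta\to0$. These imply our conditions for $k=0$. We need only the product of their first two quantities to vanish.

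To see the gain, let $r_n$ and $k_*$ be as in Section 3.2, with $0\le\alpha<1$ and $\bar k=o(k_*)$. Take $h^s=r_n$ and $t=\lambda_n\bar kr_n$, where $\lambda_n\to\infty$ sufficiently slowly. Then $m=a\lambda_n^\gamma\bar k^2$, (3.1) holds, and $t/\sqrt m\asymp\lambda_n^{(1-\alpha)/2}r_n$.

The proof uses two lemmas. Let $P_0$ be the Taylor polynomial of $g(h\,\cdot)$ at $0$, so that $\|g(h\,\cdot)-P_0\|\le Ch^s$. The *depth* of a clean point is $g(X_i)-Y_i$, and the point lies *over* a cell if $\xi_i=X_i/h$ belongs to that cell.

**Lemma 3.1.** *If at least $2k+1$ clean points of depth at most $t_0$ lie over each cell, then $\|\tilde P-P_0\|\le4t_0+Ch^s$. This event has probability at least $1-Ce^{-z}$ when $z\ge1$, $h,t_0\le c$, $h^\eta\log(1/t_0)\le1$ and $nh^dt_0^\gamma\ge C(k+z)$.*

**Proof.** Put $b=\|g(h\,\cdot)-P_0\|$. Over each cell, at most $k$ observed residuals from $P_0$ exceed $b$, and at least $k+1$ are not below $-t_0-b$. The criterion in (2.1) is thus at most $t_0+b$ at $P_0$, and hence at $\tilde P$.

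On some cell, $Q=\tilde P-P_0$ has constant sign and modulus at least $\|Q\|/2$. There $|Z(I',\tilde P)-Z(I',P_0)|\ge\|Q\|/2$, so $\|Q\|\le4(t_0+b)$. Finally, each cell count is binomial with mean at least $cnh^dt_0^\gamma$, and Chernoff's bound gives the probability. □

**Lemma 3.2.** *Let $z\ge1$, and suppose that $\zeta$ and*

$$\omega=\sqrt{z/m}+k/m+h^s/t+t^\beta$$

*are at most a small constant $c$. With probability at least $1-Ce^{-z}$,*

$$\hat g-g(0)=t\,G+\int_IK(\xi)\{g(h\xi)-g(0)\}\,d\xi+t\,\Omega+t\,O\{t^\beta+h^s+\omega(\zeta+\omega^{1/4})\}. \tag{3.2}$$

*Here $G$ is $m^{-1}\sum_i\Psi(\xi_i,\{g(X_i)-Y_i\}/t)$ minus its mean, and $|\Omega|\le(\sup\Psi-\inf\Psi)k/m$. On the same event, $|\hat g-g(0)|\le Ct\omega$ and $|\hat\gamma-\gamma|+|\hat m/m-1|\le C(\omega+\zeta)$.*

**Proof.** Put $u_i=\{g(X_i)-Y_i\}/t$. On $I\times(0,C]$ the points $(\xi_i,u_i)$ have intensity

$$m\,\mu(\xi)\,u^{\alpha(h\xi)}\{1+O(t^\beta)\},\qquad\mu(\xi)=\frac{a(h\xi)}a\,t^{\alpha(h\xi)-\alpha}=1+O(\zeta). \tag{3.3}$$

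For a polynomial $P$ write

$$Q=(P-P_0)/t,\qquad e=\{P_0-g(h\,\cdot)\}/t,\qquad\Delta=Q+e,\qquad y=\|Q\|+\omega .$$

We consider $\|Q\|\le c_1$, with $c_1$ small and fixed. Note that $\|\Delta\|\le Cy$. Let $\varphi$ be any of the finitely many weights in use. The clean version of $S_l/m$ is

$$T_l(\Delta)=m^{-1}\sum_i\varphi\big(\xi_i,\{u_i+\Delta(\xi_i)\}/B^l\big).$$

By (3.3) and Taylor's formula,

$$ET_l(\Delta)=\int_I\!\int w(\xi,r)\mu(\xi)\Big\{\frac{(B^lr)^{\gamma(h\xi)}}{\gamma(h\xi)}-(B^lr)^{\alpha(h\xi)}\Delta(\xi)\Big\}\pi(dr)\,d\xi+O(y^2+t^\beta). \tag{3.4}$$

Put $T_l^\circ=T_l-ET_l$. We claim that, with probability at least $1-Ce^{-z}$,

$$|T_l^\circ(0)|\le C\omega,\qquad|T_l^\circ(\Delta)-T_l^\circ(0)|\le Cy^{5/4}\quad\text{for all }\|Q\|\le c_1 . \tag{3.5}$$

The first bound is Bernstein's inequality. For the second we may assume $w\ge0$, after splitting $w$ into its positive and negative parts. Then $T_l$ is nonincreasing in $\Delta$.

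For a fixed small function $\Delta$, the summands of $m\{T_l(\Delta)-T_l(0)\}$ are bounded and have total variance at most $Cm\|\Delta\|$. Hence

$$|T_l^\circ(\Delta)-T_l^\circ(0)|\le C\{\sqrt{\|\Delta\|\lambda/m}+\lambda/m\}$$

with probability at least $1-2e^{-\lambda}$. Apply this with $\lambda=z+C\log m$ to all functions $Q'+e\pm1/m$, where $Q'$ runs through a $1/m$-net of size at most $m^C$. Each $T_l(Q+e)$ lies between two of the resulting values, whose means differ by $O(1/m)$. Since $\lambda/m\le C\omega^{3/2}$, (3.5) follows.

The replacements change each $S_l/m$ by $O(k/m)$. By (3.4) and (3.5), for $l=0,1$,

$$\frac{N_l(P)}m=\int_I\frac{\mu(\xi)B^{l\gamma(h\xi)}}{\gamma(h\xi)}\,d\xi+O(y),\qquad\text{so}\qquad\hat\rho(P)=B^\gamma+O(y+h^\eta). \tag{3.6}$$

Now form the combination that defines $U$. The first term of (3.4) acquires the factor

$$\{1-B^{\gamma(h\xi)}/\hat\rho\}^J=O\{(y+h^\eta)^J\}=O(y^2+h^s).$$

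The second acquires the factor $\{1-B^{\alpha(h\xi)}/\hat\rho\}^J=(1-1/B)^J+O(y+h^\eta)$. The centred terms and the replacement terms are $O(y)$, so substituting $B^\gamma$ for $\hat\rho$ in them costs $O\{y(y+h^\eta)\}$. Therefore

$$U(\varphi,P)/m=G+\Omega(P)-\int_IK\Delta+O(y^{5/4}+y\zeta+t^\beta+h^s). \tag{3.7}$$

Here $m\Omega(P)$ is a sum of at most $k$ differences of values of $\Psi$.

Lemma 3.1 with $t_0=c_0t/8$ gives $\|\tilde P-P_0\|\le c_0t$ with probability at least $1-Ce^{-z}$. Thus $P_0$ is admissible in the definition of $\hat P$, and every admissible $P$ has $\|Q\|\le2c_0$.

We have $\max_{|j|\le\ell}|\int_I\xi^jQ|\ge c\|Q\|$. For small $c_0$, (3.7) therefore shows that the criterion defining $\hat P$ is at least $m(c\|Q\|-C\omega)$ at an admissible $P$. At $P_0$ it is at most $Cm\omega$. So $y=O(\omega)$ at $\hat P$, and (3.6) gives the assertions on $\hat\gamma$ and $\hat m$. Insert (3.7) in (2.2) and use $\int KQ=Q(0)$ and $\int KP_0=g(0)$. This yields (3.2), in which every term is $O(t\omega)$. □

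**Proof of Theorem 3.1.** For fixed $z$, (3.1) gives $\omega=O(m^{-1/2})$. All terms of (3.2) other than $tG$ are then $o(t/\sqrt m)$. By (3.3), $mG$ is a sum of bounded, centred, independent variables with total variance $m\{\sigma^2+o(1)\}$. Apply Lindeberg's theorem and let $z\to\infty$. The formula for the basic weight follows by integration. □

### 3.2 The optimal rate of convergence

Fix $p\in(0,1/2)$. Let $\mathcal R_n(k)$ be the infimum of those $\delta$ for which some estimator $\tilde g$ satisfies

$$P\{\tilde g>g(0)+\delta\}\le p\qquad\text{and}\qquad P\{\tilde g<g(0)-\delta\}\le p$$

for all $f\in\mathcal F$ and all replacements of at most $k$ points. Put

$$D=\gamma+2\beta+(1+\beta)\theta,\qquad k_*=n^{\beta/D},\qquad\Lambda=1+\log(k_*/\bar k),$$

and define

$$r_n=r_n(k)=\begin{cases}(\bar k/n)^{1/(\gamma+\theta)}&\text{if }\alpha\le0,\\ (\bar k^{1-\alpha}/n)^{1/(\gamma+\theta)}&\text{if }0<\alpha<1,\ \bar k\le k_*,\\ (n\Lambda)^{-1/(2+\theta)}&\text{if }\alpha=1,\ \bar k\le k_*,\\ n^{-(1+\beta)/D}&\text{if }\alpha>1,\ \bar k\le k_*,\\ (\bar k/n)^{(1+\beta)/(D-\beta)}&\text{if }\alpha>0,\ \bar k\ge k_* .\end{cases}$$

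The expressions agree at $\bar k=k_*$.

**Theorem 3.2.** *There are $c,C>0$ such that, for all large $n$ and all $0\le k\le cn$,*

$$c\,r_n(k)\le\mathcal R_n(k)\le C\,r_n(k).$$

**Remark 4.** For $\alpha>1$, up to $k_*$ outliers leave the rate unchanged. For $\alpha<1$, every unbounded number of outliers slows it down.

In many contamination problems the minimax rate is the larger of the clean rate and the total variation modulus of continuity at $k/n$; see Chen, Gao and Ren (2016, 2018). For $\alpha>0$ that modulus corresponds to the last line in the definition of $r_n$. When $0<\alpha<1$, $k\to\infty$ and $k=o(k_*)$, the true rate is of larger order than both that line and $r_n(0)$.

**Proof of Theorem 3.2.**

*Upper bound with one value of $t$.* Take $h^s=r_n$, and $z$ a large constant depending on $p$. If $\alpha\le0$, or if $\alpha<1$ and $k$ is at most a constant $k_0$, apply Lemma 3.1 with $t_0=Cr_n$.

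In the remaining cases use the basic weight with

$$t=\min\{\bar kr_n,\ r_n^{1/(1+\beta)}\}\quad(0<\alpha<1),\qquad t=r_n^{1/(1+\beta)}\quad(\alpha\ge1). \tag{3.8}$$

If $0<\alpha<1$ and $\bar k\le k_*$, then

$$\bar k^{1+\beta}r_n^\beta=(\bar k/k_*)^{D/(\gamma+\theta)}\le1, \tag{3.9}$$

so $t=\bar kr_n$ and $m=a\bar k^2$. If $\bar k\ge k_*$ or $\alpha>1$, then $t=r_n^{1/(1+\beta)}$, $t/r_n\le k_*$ and $m=a\max(\bar k,k_*)\,t/r_n$. The latter relations also hold up to constant factors when $\alpha=1$, $\bar k\le k_*$ and $\Lambda$ is bounded.

In each of these cases $\omega\le Cr_n/t$. Both $\omega$ and $\zeta$ are small if $k_0$ and $n$ are large and $k/n$ is small. Lemma 3.2 gives $|\hat g-g(0)|\le Cr_n$.

*Upper bound for $\alpha=1$ and large $\Lambda$.* Fix $\varepsilon\in(0,1)$ and a bounded $K$ satisfying (2.3). Let $h^s\asymp r_n$ and $B=2$. The weight

$$\varphi(\xi,u)=\frac{2^JK(\xi)}{\log2}\int_1^2r^{-2}\mathbf 1\{u<r\}\,dr$$

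has kernel $K$. Let $\bar g$ be the average of the estimators (2.2) with

$$t_i=2^{-i}r_n^{1/(1+\beta)},\qquad1\le i\le H=\lfloor(1-\varepsilon)\Lambda/\log2\rfloor .$$

Write $\varsigma=(anh^d)^{-1/2}\asymp r_n\sqrt\Lambda$. Then

$$\sqrt{m_i}=t_i/\varsigma\ge c\,\bar ke^{\varepsilon\Lambda}/\sqrt\Lambda\ge n^c .$$

Apply Lemma 3.2 for each $i$ with $z=\log n$. We have $t_i\omega_i\le Cr_n\log n$ and $\omega_i+\zeta_i\le n^{-c}$. Also $t_ik/m_i\le Cr_n\Lambda e^{-\varepsilon\Lambda}$, and the average of the $t_i^{1+\beta}$ is $O(r_n/\Lambda)$. So, with probability tending to one,

$$\bar g-g(0)=\bar G+\int_IK(\xi)\{g(h\xi)-g(0)\}\,d\xi+O(r_n/\Lambda)+o(r_n). \tag{3.10}$$

Here $\bar G$ is $\varsigma^2/H$ times the centred sum of $F(\xi,u)=\sum_it_i^{-1}\Psi(\xi,u/t_i)$ over the clean points, $u$ being the depth. Observe that

$$\sum_it_i^{-1}\varphi(\xi,u/t_i)=\frac{2^JK(\xi)}{\log2}\int_{t_H}^{2t_1}r^{-2}\mathbf 1\{u<r\}\,dr .$$

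It follows that $F=K(\xi)/(u\log2)+O(1/t_1)$ for $2^Jt_H\le u\le2t_1$. Moreover $|F|\le C/(u+t_H)$ for all $u>0$, and $F=0$ for $u\ge2^{J+1}t_1$. Integration gives

$${\rm Var}\,\bar G=\{1+O(1/\Lambda)+o(1)\}\frac{\int K^2}{(1-\varepsilon)\,anh^d\Lambda}\asymp r_n^2 . \tag{3.11}$$

Chebyshev's inequality completes the upper bound. The summands of $\bar G$ are uniformly $o(r_n)$, so $\bar G$ is also asymptotically normal.

*Lower bound.* Let $v$ have compact support, contained in a cube $I$, with $v(0)=1$ and $[v]_s\le1$. Let $\delta=Lh^s$ be small and $t=C_1\delta^{1/(1+\beta)}$. We use the coordinate $u=-y$, and read $u_+^\alpha$ as $0$ for $u\le0$.

Choose a density $f_0$ equal to $au_+^\alpha$ on $[-r_0,r_0]^d\times(-\infty,2r_0]$. Define

$$f_v=\begin{cases}a\{u+\delta v(x/h)\}_+^\alpha&\text{on }hI\times(-\infty,t],\\ (1+c_v)f_0&\text{on }hI\times(t,2t],\\ f_0&\text{elsewhere,}\end{cases}$$

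where the constant $c_v=O(\delta/t)$ makes the total mass one. The boundary of $f_v$ is $\delta v(\cdot/h)$. Its relative remainder in (1.1) vanishes for $u\le t$, and is at most $C\delta/t=CC_1^{-1-\beta}t^\beta$ for $u>t$. Thus $f_v,f_{-v}\in\mathcal F$ when $C_1$ is large and $\delta$ is small. In total variation,

$${\rm TV}(f_{\pm v},f_0)\le Ch^d(\delta^\gamma+\delta t^\alpha). \tag{3.12}$$

We use two elementary facts.

(a) If $\mathcal R_n(k)<\delta$, the sign of some estimator tests $f_v$ against $f_{-v}$ with both error probabilities at most $p$. The two laws of the observed sample are then at distance at least $1-2p$, whatever the replacements.

(b) By maximal coupling, at most $k$ replacements turn a sample from $f$ into an i.i.d. sample from a density $q$, except when a binomial variable with mean $n{\rm TV}(f,q)$ exceeds $k$. This has probability at most $n{\rm TV}(f,q)/\bar k$. The probability tends to zero if $k\to\infty$ and $\limsup n{\rm TV}(f,q)/k<1$.

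Take $\delta=\epsilon r_n$. If $\alpha\le0$ or $\bar k\ge k_*$, (3.12) gives $n{\rm TV}(f_{\pm v},f_0)/\bar k\le C\epsilon^c$. For small $\epsilon$, (a) and (b) with $q=f_0$ show that $\mathcal R_n(k)\ge\delta$.

Now let $\alpha>0$ and $\bar k\le k_*$. Fix $b_+,b_->0$, and let $1\le\kappa\le Ct/\delta$. On $hI\times(0,t]$ let $W_v$ be $f_v/f_0-1$ clipped to $[-b_-/\kappa,\,b_+/\kappa]$. On $hI\times(t,2t]$ let it be the constant, of order $O(\delta/t)$, that makes $\int W_vf_0=0$. Put $W_v=0$ elsewhere, and $q_v=(1+W_v)f_0$. For $-v$, interchange $b_+$ and $b_-$.

For $\delta\le u\le t$ we have $|f_v/f_0-1|\le C\delta/u$, so clipping occurs only for $u\le C\kappa\delta$. Also $f_v-q_v$ has constant sign on $hI\times(t,2t]$. Hence

$$|W_v|\le\frac{C\delta}{u+\kappa\delta},\qquad{\rm TV}(f_v,q_v)=\max_\pm\int_{u\le t}(f_v-q_v)_\pm\le Ch^d\delta^\gamma\kappa^\alpha, \tag{3.13}$$

and consequently

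$$n\int W_v^2f_0\le Cn\delta^{2+\theta}\times\begin{cases}(\kappa\delta)^{\alpha-1}&\text{if }\alpha<1,\\ \log\{2+t/(\kappa\delta)\}&\text{if }\alpha=1,\\ t^{\alpha-1}&\text{if }\alpha>1.\end{cases}$$

Take $b_\pm=1$, with $\kappa=\bar k$ if $\alpha\le1$ and $\kappa=1$ otherwise. For $\alpha=1$ the logarithm is at most $C\{\Lambda+\log(1/\epsilon)\}$. In all three cases, $n\int W_{\pm v}^2f_0$ and $n{\rm TV}(f_{\pm v},q_{\pm v})/\bar k$ are at most $C\epsilon^c$. Finally,

$${\rm TV}(q_{\pm v}^{\otimes n},f_0^{\otimes n})^2\le\exp\Big(n\int W_{\pm v}^2f_0\Big)-1 .$$

So (a) and (b) again give $\mathcal R_n(k)\ge\delta$ for small $\epsilon$. □

### 3.3 The optimal constant

Let $-1<\alpha\le1$, and let $z_p$ be the upper $p$-quantile of a standard normal variable $\mathcal N$. For a function $v$ put $V_\pm=\int v_\pm^\gamma$, and define

$$\Gamma(v)=\begin{cases}V_++V_-&\text{if }\alpha<0,\\ \max(V_+,V_-)&\text{if }\alpha=0,\\ (V_+^{1/\alpha}+V_-^{1/\alpha})^\alpha&\text{if }0<\alpha\le1,\end{cases}\qquad C_{\alpha,p}=\begin{cases}\gamma2^{-\alpha}&\text{if }\alpha\le0,\\ \gamma\Big\{\dfrac{(1-\alpha)z_p^2}{2\alpha^2}\Big\}^\alpha&\text{if }0<\alpha<1,\\ z_p^2&\text{if }\alpha=1.\end{cases}$$

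Let $\Gamma_*$ be the infimum of $\Gamma(v)$ over functions on $\mathbb R^d$ with $v(0)=1$ and $[v]_s\le1$.

**Theorem 3.3.** *Let $k\to\infty$. Assume $k=o(n)$ if $-1<\alpha\le0$, and $k=o(k_*)$ if $0<\alpha\le1$. Then*

$$\frac{\mathcal R_n(k)}{r_n(k)}\longrightarrow\Big(\frac{C_{\alpha,p}\,L^\theta}{a\,\Gamma_*}\Big)^{1/(\gamma+\theta)} .$$

**Remark 5.** For $s\le1$ the extremal function is $(1-|x|^s)_+$, so $\Gamma_*=\int(1-|x|^s)_+^\gamma dx$. For a Lipschitz curve in the plane this equals $2/(2+\alpha)$. For $0<\alpha<1$ the limit is approached arbitrarily closely by estimators (2.2), and for $\alpha=1$ by averages of them. The estimators in this proof use the values $a$ and $\alpha$ that define $\mathcal F$.

**Lemma 3.3.** *We have $0<\Gamma_*<\infty$, and the infimum may be restricted to compactly supported functions. For $R\ge1$ the corresponding infimum $\Gamma_R$ over functions on $[-R,R]^d$ is positive and attained, and $\Gamma_R\to\Gamma_*$ as $R\to\infty$.*

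**Proof.** Suppose $[v]_s\le1$ and $\int|v|^\gamma\le C$ on a unit cube. Then $v$ is within a constant of its Taylor polynomial, which therefore has bounded $L^\gamma$ quasi-norm and bounded coefficients. So $v$ and its derivatives up to order $\ell$ are bounded by a constant on the cube.

The Arzelà–Ascoli theorem now shows that $\Gamma_R$ is attained, and hence positive. Clearly $\Gamma_R\le\Gamma_*<\infty$. A locally uniform limit of minimizers, together with Fatou's lemma, gives $\Gamma_R\to\Gamma_*$.

Finally, let $0\le\chi\le1$ be smooth and compactly supported, with $\chi(0)=1$. If $\Gamma(v)<\infty$, the derivative bounds and Leibniz's rule give $[\chi(\cdot/R)v]_s\le1+o(1)$ as $R\to\infty$. The cut-off does not increase $\Gamma$, and a dilation by a factor $1+o(1)$ restores the constraint. □

**Proof of Theorem 3.3.** For a constant $M>0$ define $\delta$ and $h$ by

$$\delta=Lh^s,\qquad ah^d\delta^\gamma=Mr_n^{\gamma+\theta}. \tag{3.14}$$

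Then $\delta=(ML^\theta/a)^{1/(\gamma+\theta)}r_n$. Moreover $anh^d\delta^\gamma$ equals $M\bar k$, $M\bar k^{1-\alpha}$ or $M/\Lambda$, according as $\alpha\le0$, $0<\alpha<1$ or $\alpha=1$. Write $M_v=C_{\alpha,p}/\Gamma(v)$.

*Step 1: the clipped score for $0<\alpha<1$.* For a continuous $v$ on $I$ with $v(0)=1$, put

$$b_\pm=\alpha(M_vV_\pm/\gamma)^{1/\alpha},\qquad b=b_++b_-=\frac{(1-\alpha)z_p^2}{2\alpha}.$$

Where $\pm v(\xi)>0$, let

$$\tau=\frac{\alpha|v|}{b_\pm},\qquad\psi(\xi,u)=\pm b_\pm\min(1,\tau/u),\qquad K_\psi=\pm\frac{b_\pm\tau^\alpha}{1-\alpha}.$$

Put $\psi=K_\psi=0$ where $v=0$. Thus $\psi$ is $\alpha v/u$ clipped to $[-b_-,b_+]$. If $V_-=0$, the negative sign plays no role in what follows.

The definitions give $M_vb_\pm\int_{\pm v>0}\tau^\gamma d\xi=\alpha\gamma$. Integrating first in $u$, we obtain

$$M_v\int\Big(\frac{\alpha v}u-\psi\Big)_\pm d\nu=1,\qquad M_v\int\psi^2d\nu=z_p^2,\qquad M_v\int_IK_\psi v=z_p^2+b . \tag{3.15}$$

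*Step 2: lower bounds.* By Lemma 3.3 it suffices to prove $\mathcal R_n(k)\ge\delta$ for large $n$ when $v$ has compact support and $M<M_v$. We use $t$, $f_{\pm v}$ and $q_{\pm v}$ from the lower bound in Theorem 3.2.

Let $\alpha<0$. For real $x$, the positive and negative parts of $(u+x)_+^\alpha-u_+^\alpha$ both have integral $|x|^\gamma/\gamma$. The layer $t<u\le2t$ contributes $O(h^d\delta t^\alpha)=o(h^d\delta^\gamma)$ to the total variation. Hence

$$\limsup\ n{\rm TV}(f_v,f_{-v})/k\le M2^\gamma\Gamma(v)/\gamma<2 .$$

For $\alpha=0$ the same holds, since ${\rm TV}(f_v,f_{-v})=2a\delta h^d\max(V_+,V_-)$. In both cases, apply (b) with $q=(f_v+f_{-v})/2$, and then (a).

Let $0<\alpha<1$. Take $\kappa=\bar k$ and the levels $b_\pm$ of Step 1. Measure $x$ in units of $h$ and $u$ in units of $\bar k\delta$. The intensity $nf_0$ becomes $M\bar k^2\nu$, and $t/(\bar k\delta)\to\infty$ by (3.9).

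We have $\bar kW_{\pm v}\to\pm\psi$ pointwise. By (3.13) the convergence is dominated by $C/(1+u)$, which belongs to $L^2(\nu)$. With $\varrho^2=z_p^2M/M_v$, (3.15) gives

$$\sup|W_{\pm v}|\to0,\qquad n\int W_{\pm v}^2f_0\to\varrho^2,\qquad n\int(W_v+W_{-v})^2f_0\to0 . \tag{3.16}$$

In the same coordinates, the integrand in (3.13) multiplied by $n/\bar k$ is

$$M\bar k\{(u+v/\bar k)_+^\alpha-u_+^\alpha(1+W_v)\}_\pm .$$

It vanishes for $u>C$, and the region $u\le C/\bar k$ contributes $O(\bar k^{-\alpha})$. Elsewhere it is bounded by $Cu^{\alpha-1}$ and tends to $M(\alpha v/u-\psi)_\pm u^\alpha$. The same reasoning applies to $-v$. So $n{\rm TV}(f_{\pm v},q_{\pm v})/k\to M/M_v<1$.

Let $\alpha=1$. Take $b_\pm=1$ and $\kappa=\bar k\sqrt\Lambda$, so that $\log\{t/(\kappa\delta)\}\sim\Lambda$. In the original coordinates, $W_{\pm v}=\pm\delta v(x/h)/u$ for $C\kappa\delta\le u\le t$. By (3.13), the other values of $u$ contribute $O(1/\Lambda)$ to $n\int W_{\pm v}^2f_0$. Thus (3.16) holds again, and $n{\rm TV}(f_{\pm v},q_{\pm v})/k=O(\Lambda^{-1/2})$.

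In the last two cases, expand $\log(1+W_{\pm v})$ and use (3.16) and Lindeberg's theorem. Under $f_0^{\otimes n}$, the likelihood ratios of $q_{\pm v}^{\otimes n}$ converge jointly in law to $\exp(\pm\varrho\mathcal N-\varrho^2/2)$. Fatou's lemma gives

$$\liminf\int\min(q_v^{\otimes n},q_{-v}^{\otimes n})\ge2P(\mathcal N>\varrho)>2p .$$

Now (a) and (b) show that $\mathcal R_n(k)\ge\delta$.

*Step 3: upper bound for $0<\alpha\le1$.* Let $v$ attain $\Gamma_R$ on $I=[-R,R]^d$, and take $M=M_v$. By Lemma 3.3 it suffices to prove $\limsup\mathcal R_n(k)/\delta\le1$.

Put $K^\circ=V_+^{1/\alpha-1}v_+^\alpha-V_-^{1/\alpha-1}v_-^\alpha$, which is $v$ when $\alpha=1$. Differentiating $\Gamma^{1/\alpha}$ along segments shows that $\int K^\circ v'\ge\int K^\circ v>0$ whenever $v'(0)=1$ and $[v']_s\le1$. We make three choices of $v'$.

- With $v'=1$ we get $\int K^\circ>0$. Put $K=K^\circ/\int K^\circ$.
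- Adding arbitrary multiples of $\xi^j$, $1\le|j|\le\ell$, gives (2.3).
- With $v'=1\pm\{g(h\,\cdot)-g(0)\}/\delta$ we get

$$\Big|\int_IK(\xi)\{g(h\xi)-g(0)\}\,d\xi\Big|\le\delta\Big(1-\int_IKv\Big). \tag{3.17}$$

For $\alpha=1$, use $\bar g$ with this kernel. By (3.11) and (3.14), $\bar G/\delta$ is asymptotically normal with standard deviation $\int Kv/(z_p\sqrt{1-\varepsilon})$. The claim follows from (3.10) and (3.17) on letting $\varepsilon\to0$.

For $\alpha<1$, note that $K=K_\psi/\int K_\psi$. Put $\tau_B=\max(\tau,1/B)$. Where $\pm v>0$, let

$$\varphi_B(\xi,u)=\frac{\pm b_\pm(\tau/\tau_B)^\alpha}{(1-1/B)^J(1-B^{\alpha-1})}\int_{\tau_B}^{B\tau_B}\tau_B\,r^{-2}\mathbf 1\{u<r\}\,dr,$$

and let $\varphi_B=0$ where $v=0$. This is a weight, and its kernel is exactly $K_\psi$.

As $B\to\infty$, dominated convergence gives $\varphi_B\to\psi$ in $L^2(\nu)$, and $\sup\varphi_B-\inf\varphi_B\le b+o(1)$. The terms with $l\ge1$ in the corresponding $\Psi$ have supremum norm $O(B^{-\gamma})$ and $L^2(\nu)$ norm $O(B^{-\gamma/2})$. So $\Psi$ has the same two properties.

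Fix a large $B$, and use (2.2) with $\varphi=\varphi_B/\int K_\psi$ and $t=\bar k\delta$. Then $m=M\bar k^2$, and $\bar kt^\beta\to0$ by (3.9). For fixed $z$ we have $\omega=O(1/\bar k)$, and the remainder in (3.2) is $o(\delta)$.

Put $\Xi=M\int K_\psi$. By (3.15) and (3.17), the other three terms of (3.2), divided by $\delta$, behave as follows, up to errors that vanish as $B\to\infty$.

- The first converges in law to $z_p\mathcal N/\Xi$.
- The second has modulus at most $1-(z_p^2+b)/\Xi$.
- The third has modulus at most $b/\Xi$.

The last two bounds add up to $1-z_p^2/\Xi$. For each $\varepsilon>0$ we can therefore choose $B$ and $z$ such that $P\{\pm(\hat g-g(0))>(1+\varepsilon)\delta\}<p$ for large $n$, uniformly over $\mathcal F$ and the replacements.

*Step 4: upper bound for $\alpha\le0$.* Take $M=C_{\alpha,p}/\Gamma_*$. For a curve $g$ satisfying A2 and a configuration of $n$ points $(x_i,y_i)$, let $\Pi_g$ put mass $1/\bar k$ at $(x_i/h,\{g(x_i)-y_i\}/\delta)$ for each $x_i\in[-r_0,r_0]^d$.

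For the clean sample and the true curve, $\Pi_g$ converges vaguely to $Mu_+^\alpha\,d\xi\,du$ in probability, uniformly over $\mathcal F$. Indeed, integrals of test functions have converging means, as in (3.3), and variances $O(1/k)$.

Fix a metric for vague convergence. Call a configuration *$g$-typical* if none of its points over $[-r_0,r_0]^d$ lies above $g$, and $\Pi_g$ is within $\epsilon_n$ of that limit. Choose $\epsilon_n\to0$ so slowly that the clean sample is typical for the true curve with probability tending to one, uniformly over $\mathcal F$.

Call $g$ *compatible* if the observed sample differs from some $g$-typical configuration in at most $k$ places. The estimator is the midrange of $g(0)$ over compatible curves. It is universally measurable, being defined through projections of Borel sets. It suffices to show that the range has length at most $2\delta\{1+o(1)\}$, uniformly over observed samples.

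Suppose not. Then, along a subsequence, there are samples with compatible curves $g_1,g_2$ such that $g_1(0)-g_2(0)\ge2\lambda\delta$ for some fixed $\lambda>1$. For large $n$, a typical configuration has at least $2k+1$ points of depth at most $C\delta$ over each cell. By the deterministic part of Lemma 3.1, both $g_1(h\,\cdot)$ and $g_2(h\,\cdot)$ are within $C\delta$ of $\tilde P$ on $I$. Along a further subsequence, $(g_1-g_2)(h\,\cdot)/\delta$ thus converges locally uniformly to a function $\Delta$ on $\mathbb R^d$ with $[\Delta]_s\le2$ and $\Delta(0)\ge2\lambda$.

Measure depths from $g_2$. The two typical configurations then have vague limits with densities $M(u+\Delta)_+^\alpha$ and $Mu_+^\alpha$. They differ in at most $2k$ places. So the limiting integrals of any continuous, compactly supported function with values in $[0,1]$ differ by at most $2$.

The positive and the negative part of the difference of the two densities therefore each have mass at most $2$. By the computation in Step 2, the larger of these masses is $M\Gamma(\Delta)/\gamma$. Since $\Delta/\Delta(0)$ is admissible in the definition of $\Gamma_*$,

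$$2\ge M\Gamma(\Delta)/\gamma\ge M(2\lambda)^\gamma\Gamma_*/\gamma=2\lambda^\gamma .$$

This contradiction completes the proof. □

## 4 Two-stage estimation procedure

The smoothing parameters in Theorem 3.2 depend on $\alpha$. A preliminary estimate removes this dependence.

Suppose that $(\alpha,a)$ lies in a known compact subset of $(-1,\infty)\times(0,\infty)$, and that $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. In the first stage, compute $\hat\gamma$ with $h=n^{-c_2}$ and $t=h^{s/2}$. Here $c_2>0$ is so small that $nh^dt^\gamma\ge n^{1-\varepsilon/2}$ throughout the compact set. Let $\alpha'$ be the multiple of $1/\lceil\log n\rceil$ nearest to $\hat\gamma-1$. In the second stage, compute the estimator from the proof of Theorem 3.2 with $\alpha'$ in place of $\alpha$. Call the result $\check g$.

**Theorem 4.1.** *In this setting, with $k$ and the other constants of Condition A known, for each $(\alpha,a)$ there is a constant $C$ such that*

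$$\limsup_{n\to\infty}\ \sup P\{|\check g-g(0)|>Cr_n(k)\}\le p,$$

*where the supremum is over $\mathcal F$ and the replacements.*

**Remark 6.** This theorem concerns the rate only. We do not prove that the constant of Theorem 3.3 is attainable without knowing $(\alpha,a)$. Nor do we determine the constant for $\alpha>1$, or outside the stated ranges of $k$.

**Proof of Theorem 4.1.** For the basic weight, the constants in Lemmas 3.1 and 3.2 are uniform over the compact set. Lemma 3.2 with $z=\log n$ gives $|\hat\gamma-\gamma|\le n^{-c}$ with probability tending to one.

On this event, $\alpha'$ takes one of at most two nonrandom values, both within $1/\log n$ of $\alpha$. For large $n$ it equals $\alpha$ if $\alpha\in\{0,1\}$. Otherwise it lies in the same interval $(-1,0)$, $(0,1)$ or $(1,\infty)$ as $\alpha$.

On each of these intervals, within the compact range, the logarithms of $r_n$ and of $t$ in (3.8) are Lipschitz in $\alpha$ with constant $O(\log n)$. Either value of $\alpha'$ therefore changes $h$, $t$ and $\omega$ by bounded factors only. The upper bound in Theorem 3.2 holds for each of the two nonrandom choices, with $z$ and $k_0$ large enough to make the error probability at most $p/2$. A union bound completes the proof. □
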